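# SHOWDOWN: THE EXACT RATE REGION FOR SHARING LINEAR MEASUREMENTS OF MEMORYLESS COMMON/INNOVATION ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Texas Hold 'Em approach to distributed compressive sensing, each sensor shares some nonadaptive linear measurements, holds the rest, and recovers its own signal. This paper determines all asymptotic sharing and holding rates that permit exact recovery of a common component plus innovations with continuous amplitudes. The number of sensors is arbitrary but fixed. Supports are i.i.d. across coordinates and may be arbitrarily dependent across components. The region is an explicit polytope. It is attained by time sharing among *showdowns*, in which a few sensors reveal their signals and the others remain silent. Recovery is stable and takes polynomial time, and a strong converse applies to all matrices and all decoders. When several components are shared, showdowns are optimal for every support law if and only if no sensor observes two of them. For general sharing patterns, achievability is undecidable.

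***Index Terms***— Distributed compressive sensing, joint sparsity, rate region, source coding with helpers

## 1. INTRODUCTION

Distributed compressive sensing (DCS) reduces the number of measurements needed by sensors that observe related signals [1, 2]. In its basic model, sensor $j$ observes $x_j=z_c+z_j$, the sum of a common component and an innovation. The known measurement bounds assume that all measurements reach one decoder, so the traffic grows with the number $J$ of sensors.

Schnelle, Laska, Hegde, Duarte, Davenport and Baraniuk [3] proposed an alternative. Each sensor splits its measurements into *community* measurements, which are shared, and *hold* measurements, which are not, and then decodes locally. By averaging the community measurements, they obtain an error of order $1/\sqrt J$ for orthogonal innovations of equal norm. Their experiments vary the fraction that is shared. This leaves the main design question open: how much must be shared, how much must be held, and with which matrices?

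In this paper we answer that question for exact recovery from nonadaptive linear measurements. We fix $J$, let the signal length grow, and assume that supports are i.i.d. across coordinates. Our converses assume continuous amplitudes. In this setting we prove the following.

- **The exact region.** For one common component, the achievable rates form an explicit polytope (Theorem 3.1). No symmetry and no independence between components is needed. On each block of coordinates, an optimal scheme lets a subset of the sensors reveal their signals.
- **The value of averaging.** If the network delivers sums of measurements from different sensors, we obtain the exact region for every sharing pattern (Theorem 3.6). With one common component, sums do not improve the tradeoff between shared and held measurements.
- **The limits of the solution.** Showdowns are optimal for every support law exactly when the shared components involve disjoint groups of sensors (Theorem 4.1). No algorithm decides achievability for general patterns (Theorem 4.2).

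The main difficulty is the converse. Sensors can align their matrices so that components cancel, and their shared measurements need not be decodable on their own. We reduce every such scheme to a subspace of $\mathbb R^J$. An exchange argument then shows that one showdown is at least as good as that subspace on every support pattern simultaneously.

Section 2 gives the model and discusses earlier work. Section 3 presents the scheme and proves its optimality. Section 4 treats several shared components, Section 5 gives examples, and Section 6 lists open questions.

## 2. BACKGROUND

### 2.1. Compressive sensing (CS)

We use one standard fact [4, 5]. For every $\epsilon>0$ there are $\eta,C_0>0$ such that, for all large $N$, some matrix $\Gamma$ with $N$ columns, at most $\epsilon N$ rows and $\|\Gamma\|\le1$ has the following property. If $\|f\|_0\le3\eta N$ and $\|y-\Gamma f\|_2\le\nu$, then

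$$\hat f=\operatorname{argmin}\{\|f'\|_1:\|y-\Gamma f'\|_2\le\nu\}\quad\text{satisfies}\quad\|\hat f-f\|_2\le C_0\nu. \tag{1}$$

A rescaled Gaussian matrix works with high probability. We write RECOVER for this program. Throughout, signals are expressed in their orthonormal sparsity basis.

### 2.2. Distributed compressive sensing (DCS)

Let $[J]=\{1,\dots,J\}$. For $S\subseteq[J]$, write $\bar S$ for its complement and $\mathbb R^S$ for the vectors in $\mathbb R^J$ supported on $S$.

A *sharing pattern* is a family $\mathcal F$ of subsets of $[J]$, each of size at least two. The signals are

$$x_j=z_j+\sum_{F\in\mathcal F:\,j\in F}z_F\in\mathbb R^N .$$

The *state* $s_i$ of coordinate $i$ is the set of components that are active there. Inactive components vanish, and the values of the active ones are the *amplitudes*. The states are i.i.d. with a known, arbitrary law $P$.

Let $X_s\subseteq\mathbb R^J$ be the span of the unit vectors $\mathbf e_j$ for which $z_j$ is active in $s$ and the indicators $\mathbf 1_F$ for which $z_F$ is active in $s$. Then $x(i)=(x_1(i),\dots,x_J(i))$ lies in $X_{s_i}$, and the ensemble $x$ lies in $X_{\mathbf s}=\prod_iX_{s_i}$.

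The *common/innovation model* is the case $x_j=z_c+z_j$. We write its states as $s=(\sigma,E)$, where $\sigma\in\{0,1\}$ indicates that $z_c$ is active and $E$ is the set of active innovations. It includes the memoryless versions of JSM-1 and of JSM-3 (where $\sigma\equiv1$) from [1].

A *scheme* consists of a *board* $Ax$, which every sensor sees, and hold measurements $H_jx_j$. Sensor $j$ estimates $x_j$ from $(Ax,H_jx_j)$. The matrices may be random but are independent of the signals. The scheme is *separate* if each row of $A$ involves only one sensor, as in the Combined Community method of [3]. It has *rates* $(c,h)\in\mathbb R_+^{2J}$ if sensor $j$ posts at most $c_jN$ rows and holds at most $h_jN$.

We call $(c,h)$ *achievable* if, for every $\epsilon>0$, separate schemes of rates $(c+\epsilon,h+\epsilon)$ let all sensors recover exactly with probability tending to one. Let $\mathcal R$ be the set of achievable rates. In this definition we take i.i.d. Gaussian amplitudes. We will see that any amplitudes with a joint density give the same set.

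### 2.3. Earlier bounds

The case $h=0$ is centralized recovery. Duarte et al. [2] gave nearly matching bounds for it, using one extra measurement per sensor to identify the supports. We borrow that device. In terms of information dimension [6], the centralized region has Slepian–Wolf form [7], and spatially coupled message passing attains it with small distortion [8, 9]. These results do not address local decoding.

With local decoding, every sensor is a helper for every other. Körner and Marton [10] showed that helpers can gain by using the same linear map, and the general many-help-one problem is unsolved. Exact results are known for a single decoder under conditional independence assumptions. Examples are the erasure CEO sum rate [11], the logarithmic-loss CEO region [12] and Gaussian trees [13]. We restrict to linear encoders, but allow $J$ decoders and arbitrary dependence between supports.

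Time sharing between sensing matrices appears in [14]. Section 3.3 concerns a linear version of the Gray–Wyner network [15], and a related notion of common dimension is studied in [16].

## 3. THE SHOWDOWN ALGORITHM

### 3.1. Showdowns

For a subspace $L\subseteq\mathbb R^J$, define

$$d_s(L)=\dim X_s-\dim(X_s\cap L^\perp),\qquad d_s(j\mid L)=\mathbb 1\{\xi_j\ne0\text{ for some }\xi\in X_s\cap L^\perp\}.$$

The first quantity is also the dimension of the orthogonal projection of $L$ onto $X_s$. It counts the degrees of freedom revealed by the functionals in $L$. The second indicates that these functionals leave entry $j$ undetermined.

Dropping the subscript $s$ denotes the average over $s\sim P$. A set $T$ in place of $L$ stands for $\mathbb R^T$. Thus $d(j\mid T)=d(T\cup\{j\})-d(T)$. In the common/innovation model,

$$d_s(T)=|T\cap E|+\sigma\,\mathbb 1\{T\not\subseteq E\}. \tag{2}$$

A *showdown* is an ordered list $(t_1,\dots,t_r)$ of distinct sensors, possibly empty. Let $T$ be its set of members. Each listed sensor posts just enough to reveal its signal given the earlier ones. Every other sensor holds just enough to finish its own recovery. The rates are

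$$c_{t_k}=d(t_k\mid\{t_1,\dots,t_{k-1}\}),\qquad c_j=0\ \ (j\notin T),\qquad h_j=d(j\mid T). \tag{3}$$

Let $\mathcal S$ be the set of vectors that dominate, entry by entry, a convex combination of the points (3). A convex combination is implemented by using different showdowns on different coordinates.

To decode efficiently we use concatenation in the manner of Forney [17]. The coordinates are cut into blocks of a constant length $n$, and the same board matrix $A$ is applied to each block. Sensor $j$ holds random measurements $G_jx_j$ of each block. It also holds a small number of global measurements $y_j^\Gamma=\Gamma x_j$, which repair the blocks that fail. The decoder searches over a set of *good* state sequences, specified in the proof of Lemma 3.2.

> **Algorithm 1** Recovery at sensor $j$
>
> **input:** board, hold measurements, noise bound $\nu$
>
> **for** each block:
>
> &emsp;find $\xi\in\bigcup_{\mathbf s\text{ good}}X_{\mathbf s}$ with $(A\xi,G_j\xi_j)$ closest to the block's measurements
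>
> &emsp;set $\tilde x_j\leftarrow\xi_j$ on this block
>
> $\hat f\leftarrow\text{RECOVER}(\Gamma,\ y_j^\Gamma-\Gamma\tilde x_j)$
>
> **output:** $\hat x_j=\tilde x_j+\hat f$

### 3.2. Performance bounds

**Theorem 3.1.** *In the common/innovation model, $\mathcal R=\mathcal S$ for every $J$ and every state law $P$. More precisely:*

*(a) Let $(c,h)\in\mathcal S$ and $\epsilon>0$. For all large $N$ there is a random separate scheme of rates $(c+\epsilon,h+\epsilon)$, with matrices of operator norm at most 2, that has the following property. For any amplitude distribution, with probability at least $1-e^{-\gamma N}$, Algorithm 1 gives*

$$\|\hat x_j-x_j\|_2\le C\nu$$

*for all $j$, all $\nu\ge0$ and all measurement errors of norm at most $\nu$. It uses $\mathcal O(N)$ arithmetic operations for the blocks, one product with $\Gamma$, and one $\ell_1$ program. All constants, including $C,\gamma>0$, depend only on $J,P,c,h,\epsilon$.*

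*(b) Let $(c,h)\notin\mathcal S$. There is $\epsilon>0$ such that the following holds whenever the amplitudes have a joint density given the states. Under any separate scheme of rates $(c+\epsilon,h+\epsilon)$, the probability that all sensors recover exactly is at most $\exp(-2\epsilon^2N/J^2)$. This remains true if the decoders are told the states.*

The proof uses four lemmas. The first three hold for every sharing pattern.

For a board $A$ acting on signals of length $n$, put

$$D_j(A,\mathbf s)=\dim\{x_j:x\in X_{\mathbf s},\ Ax=0\},\qquad D_j(A)=\mathbb E\,D_j(A,\mathbf s).$$

If $A$ is separate, let $M_j$ be the number of rows posted by sensor $j$. Let $\mathcal R^*$ be the closure of the set of $(c,h)$ such that, for some $n$ and some separate $A$, all $j$ satisfy $c_j\ge M_j/n$ and $h_j\ge D_j(A)/n$. Both $M_j$ and $D_j$ add over disjoint blocks of coordinates, so $\mathcal R^*$ is convex.

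**Lemma 3.2.** *For every pattern, statements (a) and (b) hold with $\mathcal R^*$ in place of $\mathcal S$. In particular, $\mathcal R=\mathcal R^*$.*

*Proof of (b).* Choose $\epsilon>0$ with $(c+\epsilon,h+2\epsilon)\notin\mathcal R^*$, and condition on the matrices. Then some $j$ has $D_j(A)>(h_j+2\epsilon)N$.

Replacing one state by the empty state lowers $D_j(A,\mathbf s)$ by an amount between $0$ and $J$. Hence changing one state changes it by at most $J$. By McDiarmid's inequality [18], $D_j(A,\mathbf s)>(h_j+\epsilon)N$ except with probability $\exp(-2\epsilon^2N/J^2)$.

For such $\mathbf s$ there is $v\in X_{\mathbf s}$ with $Av=0$, $H_jv_j=0$ and $v_j\ne0$. On every line parallel to $v$, the observations of sensor $j$ are constant, so its estimate is correct at no more than one point. Since $x$ has a density on $X_{\mathbf s}$, Fubini's theorem gives conditional success probability zero.

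*Proof of (a).* Take $\Gamma$ and $\eta$ from Section 2.1, with at most $\epsilon N/4$ rows. Choose a board whose posting rates are at most $c_j+\epsilon$ and whose normalized $D_j$ are below $h_j+\epsilon/4$. Repeat it many times. By the law of large numbers we obtain a length $n$ and a board $A$, scaled so that $\|A\|\le1$, for which

$$D_j(A,\mathbf s)<m_j:=\lfloor(h_j+\epsilon/2)n\rfloor\quad\text{for all }j$$

with probability at least $1-\eta$. Call such $\mathbf s$ good.

Independently on each block, let $G_j$ be an $m_j\times n$ Gaussian matrix divided by its operator norm. The fewer than $n$ leftover coordinates are measured directly and held. For large $N$, the rates and norms are as claimed.

Fix the ensemble $x$ on one block, a sensor $j$, and a good sequence $\mathbf s'$. Let $\mathcal K=X_{\mathbf s'}\cap\ker A$, and let $\xi^0$ minimize $\|A(\xi-x)\|_2$ over $\xi\in X_{\mathbf s'}$. By Pythagoras, every $\xi\in X_{\mathbf s'}$ satisfies $\|A(\xi-\xi^0)\|_2\le\|A(\xi-x)\|_2$. Therefore

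$$\xi-x=(\xi^0-x)+k+r,\qquad k\in\mathcal K,\quad\|r\|_2\le C_A\|A(\xi-x)\|_2 .$$

Here $C_A$ depends only on $A$, because there are finitely many $\mathbf s'$. It follows that $\xi_j-x_j-r_j$ lies in

$$W=\mathbb R(\xi^0_j-x_j)+\{k_j:k\in\mathcal K\}.$$

This space has dimension at most $m_j$ and does not depend on $G_j$.

The law of $G_j$ is invariant under rotations of $\mathbb R^n$, and $G_j$ is almost surely injective on $W$. So for each $\eta'>0$ there is $\theta>0$, independent of $W$, such that $\|G_jw\|_2\ge\theta\|w\|_2$ on $W$ with probability at least $1-\eta'$. On that event,

$$\|\xi_j-x_j\|_2\le\|r\|_2+\theta^{-1}\big(\|G_j(\xi_j-x_j)\|_2+\|r\|_2\big).$$

A union bound over $j$ and $\mathbf s'$ gives a constant $C_1\ge1$, independent of $x$, such that with probability at least $1-\eta$,

$$\|\xi_j-x_j\|_2\le C_1\big\|\big(A(\xi-x),\,G_j(\xi_j-x_j)\big)\big\|_2 \tag{4}$$

for all $j$ and all candidates $\xi$ in Algorithm 1.

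Say that a block fails if its state sequence is not good or if (4) is false. The states are independent across blocks, and so are the matrices $G_j$ given the signals. Applying Hoeffding's inequality to each cause, at most a fraction $3\eta$ of the blocks fail, except with exponentially small probability.

On a block that does not fail, $x$ is itself a candidate. By (4), the error there is at most $2C_1$ times the norm of the block's noise. Thus $x_j-\tilde x_j=f+g$, where $\|f\|_0\le3\eta N$ and $\|g\|_2\le2C_1\nu$. The vector $y_j^\Gamma-\Gamma\tilde x_j$ is within $(2C_1+1)\nu$ of $\Gamma f$. Running RECOVER with that tolerance and applying (1) proves the error bound. Each block requires a constant number of least-squares problems of constant size. □

The next lemma constructs boards.

**Lemma 3.3.** *Let $\ell_1,\dots,\ell_r\in\mathbb R^J$, and let $L_k$ be the span of the first $k$ of them. Put $u_k=\sum_j\ell_{kj}x_j\in\mathbb R^n$. Fix $\epsilon>0$, and let $\Phi_k$ be a Vandermonde matrix with distinct nodes and $\lceil(d(L_k)-d(L_{k-1})+\epsilon)n\rceil$ rows. Then the board $(\Phi_ku_k)_{k\le r}$ satisfies $D_j/n\le d(j\mid L_r)+o(1)$.*

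*Proof.* If $x\in X_{\mathbf s}$ and $u_1=\dots=u_{k-1}=0$, then $u_k$ is supported on the coordinates where $d_{s_i}(L_k)>d_{s_i}(L_{k-1})$. With probability tending to one, the number of these coordinates is at most the number of rows of $\Phi_k$, for every $k$. The corresponding columns of $\Phi_k$ are then independent.

By induction, a zero board forces every $u_k$ to vanish. So $x_j$ is supported where $d_{s_i}(j\mid L_r)=1$. On the exceptional event, use $D_j(A,\mathbf s)\le n$. □

Taking $\ell_k=\mathbf e_{t_k}$ shows that $\mathcal S\subseteq\mathcal R^*$ for every pattern. For the converse, we first reduce an arbitrary board to one coordinate.

**Lemma 3.4.** *Let $A$ be any board of length $n$, separate or not. Let $M(S)$ be the number of its rows that involve a sensor in $S$. There is a random subspace $L\subseteq\mathbb R^J$, taking finitely many values, such that for all $S$ and $j$,*

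$$\frac{M(S)}n\ge\mathbb E\big[d(L)-d(L\cap\mathbb R^{\bar S})\big],\qquad\frac{D_j(A)}n\ge\mathbb E\,d(j\mid L). \tag{5}$$

*Proof.* Fix $\mathbf s$. For a subspace $V\subseteq(\mathbb R^J)^n$, let $\rho(V)$ be the dimension of its projection onto $X_{\mathbf s}$. Define

$$V_i=\{v\in V:v(i')\perp X_{s_{i'}}\text{ for all }i'>i\},\qquad V^{(i)}=\{v(i):v\in V_i\}.$$

The map that projects $v(i)$ onto $X_{s_i}$, restricted to $V_i$, has kernel $V_{i-1}$ and rank $d_{s_i}(V^{(i)})$. Summing over $i$ gives

$$\rho(V)=\sum_id_{s_i}(V^{(i)}).$$

Now let $V$ be the row space of $A$, and let $W$ be the span of the rows that involve no sensor in $S$. Then $\rho(V)\le\rho(W)+M(S)$ and $W^{(i)}\subseteq V^{(i)}\cap\mathbb R^{\bar S}$. Hence

$$M(S)\ge\sum_i\big[d_{s_i}(V^{(i)})-d_{s_i}(V^{(i)}\cap\mathbb R^{\bar S})\big]. \tag{6}$$

Next suppose that $d_{s_i}(j\mid V^{(i)})=1$. Choose $\xi\in X_{s_i}$ orthogonal to $V^{(i)}$ with $\xi_j\ne0$. The functional $v\mapsto\langle v(i),\xi\rangle$ on $V$ vanishes on $V_i$, so it is a linear combination of the functionals that define $V_i$.

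Subtracting that combination gives $x\in X_{\mathbf s}\cap\ker A$ that vanishes before coordinate $i$ and has $x(i)=\xi$. The signals $x_j$ obtained for different $i$ have different first nonzero positions, so they are independent. Thus

$$D_j(A,\mathbf s)\ge\sum_id_{s_i}(j\mid V^{(i)}). \tag{7}$$

The space $V^{(i)}$ depends only on later states and is therefore independent of $s_i$. Take expectations in (6) and (7), and let $L=V^{(i)}$ with $i$ uniform. □

Given prices $\lambda,\mu\in\mathbb R_+^J$ for posting and holding, let $S_\tau=\{j:\lambda_j>\tau\}$ and define

$$\operatorname{cost}_s(L)=\int_0^\infty\big[d_s(L)-d_s(L\cap\mathbb R^{\bar S_\tau})\big]\,d\tau+\sum_j\mu_j\,d_s(j\mid L).$$

The following lemma is the central step. The set $T$ in it does not depend on the state, which is why Theorem 3.1 needs no assumption on $P$.

**Lemma 3.5.** *In the common/innovation model, for all $\lambda,\mu$ and $L$ there is $T\subseteq[J]$ such that $\operatorname{cost}_s(\mathbb R^T)\le\operatorname{cost}_s(L)$ for every state $s$.*

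*Proof.* Put $w=\lambda-\mu$, and write $w(S)=\sum_{j\in S}w_j$, with the same convention for $\lambda$ and $\mu$. From (2), every $T$ and every $s=(\sigma,E)$ satisfy

$$\operatorname{cost}_s(\mathbb R^T)=\mu(E)+w(T\cap E)+\sigma\cdot\begin{cases}\min_{k\in T\setminus E}\lambda_k,&T\not\subseteq E,\\ \mu(\bar E),&T\subseteq E.\end{cases} \tag{8}$$

Assume first that $w\ge0$.

*Choice of $T$.* Take a matrix with row space $L$ and columns $a_1,\dots,a_J$, and put $a_0=\sum_ja_j$. Let $B\subseteq[J]$ index a basis of the column space with minimum weight $w(B)$. Write

$$a_0=\sum_{k\in B}\beta_ka_k,\qquad T=\{k\in B:\beta_k\ne0\}.$$

Then every $\ell\in L$ satisfies

$$\langle\ell,\mathbf 1\rangle=\sum_{k\in T}\beta_k\ell_k. \tag{9}$$

Fix $s=(\sigma,E)$. Extend $B\cap E$ to a set $B_E\subseteq E$ that indexes a basis of $\operatorname{span}\{a_j:j\in E\}$.

For a subspace $L'\subseteq L$, let $\zeta(L')=1$ if some $\ell\in L'$ vanishes on $E$ and has $\langle\ell,\mathbf 1\rangle\ne0$, and let $\zeta(L')=0$ otherwise. With $|_E$ denoting restriction to the entries in $E$,

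$$d_s(L')=\dim L'|_E+\sigma\zeta(L').$$

Write $\zeta=\zeta(L)$. Then $\zeta=0$ exactly when $a_0\in\operatorname{span}\{a_j:j\in E\}$. If $\zeta=1$, then $T\not\subseteq E$ by (9).

*Posting cost.* Let $L'=L\cap\mathbb R^{\bar S}$. Restriction from $E$ to $E\cap S$ annihilates $L'|_E$, so

$$\dim L|_E-\dim L'|_E\ge\dim L|_{E\cap S}\ge|B_E\cap S|.$$

If $T\setminus E\subseteq S$, any vector of $L'$ that vanishes on $E$ vanishes on $T$. In that case (9) gives $\zeta(L')=0$. Since $\zeta(L')\le\zeta$ always,

$$d_s(L)-d_s(L')\ge|B_E\cap S|+\sigma\zeta\,\mathbb 1\{T\setminus E\subseteq S\}.$$

*Holding cost.* If $j\in E\setminus B_E$, expressing $a_j$ in the basis $B_E$ gives a vector in $\mathbb R^E\cap L^\perp$ with nonzero $j$th entry. So $d_s(j\mid L)=1$.

If $\sigma=1$ and $\zeta=0$, some vector in $\mathbf 1+\mathbb R^E$ lies in $L^\perp$. Then $d_s(j\mid L)=1$ for all $j\notin E$ as well.

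Integrating the posting bound over $S=S_\tau$ and adding the holding bounds gives

$$\operatorname{cost}_s(L)\ge\mu(E)+w(B_E)+\sigma\cdot\begin{cases}\min_{k\in T\setminus E}\lambda_k,&\zeta=1,\\ \mu(\bar E),&\zeta=0.\end{cases} \tag{10}$$

*Exchange.* We have $B_E\supseteq T\cap E$ and $w\ge0$. So (10) is at least (8), except possibly when $\sigma=1$, $\zeta=0$ and $T\not\subseteq E$.

In that case pick $k\in T\setminus E$. In the basis $B$, the vector $a_0$ has a nonzero coefficient on $a_k$. It also lies in the span of the columns in $B_E$. Hence some $a_j$ with $j\in B_E$ has a nonzero coefficient on $a_k$.

Since $j\in E$, we have $j\ne k$, and so $j\notin B$. Replacing $k$ by $j$ in $B$ gives another basis, and minimality implies $w_j\ge w_k$. Therefore

$$w(B_E)+\mu(\bar E)\ge w(T\cap E)+w_j+\mu_k\ge w(T\cap E)+\lambda_k,$$

and again (10) is at least (8).

*General prices.* Apply the argument with $\mu'_j=\min(\mu_j,\lambda_j)$, which can only lower the cost of $L$. Add to the resulting $T$ every $j$ with $\mu_j>\lambda_j$. These sensors have $\lambda_j=\mu'_j$, so (8) shows that adding them does not increase the cost under $\mu'$. They now hold nothing, so the enlarged set has the same cost under $\mu$ and $\mu'$. □

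*Proof of Theorem 3.1.* By Lemmas 3.2 and 3.3, it remains to prove $\mathcal R^*\subseteq\mathcal S$. Let $A$ be separate and let $\lambda,\mu\ge0$. Since $\sum_j\lambda_jM_j=\int_0^\infty M(S_\tau)\,d\tau$, Lemmas 3.4 and 3.5 give

$$\frac1n\sum_j\big(\lambda_jM_j+\mu_jD_j(A)\big)\ge\mathbb E_L\mathbb E_s\operatorname{cost}_s(L)\ge\min_T\mathbb E_s\operatorname{cost}_s(\mathbb R^T).$$

For each $T$, the last expectation equals $\lambda\cdot c+\mu\cdot h$ at the showdown (3) that lists $T$ by increasing $\lambda_j$. So $\mathcal R^*$ satisfies every linear lower bound with nonnegative coefficients that is valid on $\mathcal S$. The set $\mathcal S$ is closed, convex and upward closed, so these inequalities define it. □

### 3.3. Variations

An average of community measurements can be computed from the separate posts. Theorem 3.1(b) therefore also constrains the Averaged Community method of [3]. One may still hope that averaging reduces the *total size* of the board.

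Call a scheme *pooled* if $A$ is arbitrary. Define $\mathcal R^{\rm pool}$ as before, using pairs $(b,h)$ in which $bN$ bounds the total number of rows of $A$. Any measurement of its own that a decoder uses in addition to the board counts as held.

**Theorem 3.6.** *For every pattern and every $P$, the region $\mathcal R^{\rm pool}$ consists of the vectors that dominate a convex combination of the finitely many points*

$$\big(d(L),\,d(1\mid L),\dots,d(J\mid L)\big),\qquad L\subseteq\mathbb R^J .$$

*In the common/innovation model, coordinate subspaces suffice, so that*

$$\mathcal R^{\rm pool}=\Big\{\Big(\sum_jc_j,\ h\Big):(c,h)\in\mathcal S\Big\}.$$

*Proof.* The points are finite in number because $d_s(L)$ and $d_s(j\mid L)$ are bounded integers. The proof of Lemma 3.2 applies unchanged when only the total number of rows is counted.

Lemma 3.3, applied to a basis of $L$, achieves each point. Lemma 3.4 with $S=[J]$ gives the converse.

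For the last claim, apply Lemma 3.5 with all $\lambda_j$ equal and argue as in the proof of Theorem 3.1. The posting rates in (3) sum to $d(T)$. □

## 4. SEVERAL SHARED COMPONENTS

### 4.1. When showdowns suffice

Using the same matrix at different sensors, as in [3], becomes valuable once shared components overlap.

**Theorem 4.1.** *A pattern $\mathcal F$ satisfies $\mathcal R=\mathcal S$ for every state law $P$ if and only if its members are pairwise disjoint.*

*Proof.* Suppose that they are disjoint. Partition the sensors into the members of $\mathcal F$ and singletons. Each $X_s$ is a direct sum over these groups. For a separate board, $D_j(A)$ then depends only on the rows and the marginal state law of the group containing $j$.

Theorem 3.1, whose proof also covers $J=1$, applies to each group. So $\mathcal R$ is contained in the product of the groups' showdown regions. That product equals $\mathcal S$, because $d$ is additive over groups.

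Conversely, suppose that distinct $F,G\in\mathcal F$ intersect, with $F\not\subseteq G$. Label three sensors so that

$$2\in F\cap G,\qquad 3\in F\setminus G,\qquad 1\in G\setminus\{2\}.$$

Fix $0<\theta<1/3$. With probability $\theta$, let only $z_G$ be active. Otherwise, let $z_F$ and all $z_j$ with $j\notin\{2,3\}$ be active.

In the first state $x_2-x_3=x_1$, and in the second $x_2-x_3=0$. Following Körner and Marton [10], let sensors 2 and 3 post with the same matrix. Lemma 3.3 with $\ell_1=\mathbf e_2-\mathbf e_3$ shows that the following rates are achievable:

$$c_2=c_3=\theta,\qquad c_j=0\ \ (j\ne2,3),\qquad h_1=1-\theta,\qquad h_j=1\ \ (j\ne1).$$

Now consider a mixture of showdowns with $c_1=0$ and $h_1\le1-\theta$. Whenever $1\notin T$, we have $d(1\mid T)\ge1-\theta$. Thus the mixture uses no list containing sensor 1, and every list that it uses has $h_1=1-\theta$. This excludes the empty list.

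The first sensor of any nonempty list posts at rate at least $1-\theta$. The total posting rate is therefore at least $1-\theta>2\theta$. □

As $\theta\to0$, the loss from using showdowns in this example is an unbounded factor.

### 4.2. General patterns

The pooled region is a polytope for every pattern. The region for separate posts has no comparable effective description.

**Theorem 4.2.** *No algorithm decides, given a pattern and rates in $\{0,\frac13,1\}$, whether these rates are achievable. This holds even when every shared component is always active and there are no innovations.*

We use Kharlampovich's finitely presented solvable group $G$ with undecidable word problem [19]. Solvable groups are sofic (see [20, Section 2.7]), which gives the following. If a word $w$ is nontrivial in $G$, the generators can be assigned $m\times m$ permutation matrices, along a sequence $m\to\infty$, so that each relator differs from $I$ in rank $o(m)$ and $w$ has $o(m)$ fixed points.

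Kühne and Yashfe [20] used this group and a three-block encoding of its relations to prove the undecidability of approximate matroid representation. We adapt their idea to our setting, in which only scalar linear combinations of matrices are available.

*Proof.* A *rank system* is a finite list of affine forms in matrix variables. The coefficients are rational scalars, and the constant terms are rational multiples of $I$. Call the system *solvable* if, along some sequence $n\to\infty$, real $n\times n$ matrices give every form rank at most $n/3+o(n)$.

*Step 1: rank systems reduce to achievability.* Clear denominators. Compute the forms from the original variables by a sequence of equations of the types

$$U=I,\qquad U+U'=0,\qquad U+U'+U''=0.$$

Each equation has distinct variables and introduces one new variable. These operations provide negation, copying and addition.

Create a sensor $j$ for each variable $U_j$, and one further sensor $0$. For each equation create a component shared by its variables. Share it also with sensor $0$ when the right side is $I$. The equations then say exactly that $\sum_{j\ne0}U_jx_j=x_0$ for every ensemble.

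Set $c_0=h_0=0$ and $h_j=1$ for $j\ne0$. Set $c_j=1/3$ when $U_j$ represents one of the forms, and $c_j=1$ for the remaining variables.

If the system is solvable, sensor $j$ posts a basis of the row space of $U_j$. Then $D_0=0$, and the rates are achievable by Lemma 3.2.

Conversely, achievability gives boards with $M_j\le c_jn+o(n)$ and $D_0=o(n)$. Deleting the $o(n)$ rows of sensor 0 preserves this. The functionals of $x_0$ determined by the board form a subspace of codimension $D_0$. If $\Pi$ is the projector onto it, then

$$\Pi x_0=\sum_{j\ne0}U_j'x_j,\qquad\operatorname{rank}U_j'\le M_j .$$

Let $(u_j)$ be the scalar solution of the equations obtained by setting the original variables to zero. The matrices $U_j=U_j'+u_j(I-\Pi)$ satisfy the equations and the required rank bounds.

*Step 2: the system for a word $w$.* Adjoin a free generator $t$ to $G$, and let $\kappa=wtw^{-1}t^{-1}$. Let $\Sigma$ consist of the empty word $1$, all letters (generators and their inverses), and all prefixes of the relators and of $\kappa$. Form the following triples of elements of $\Sigma$:

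- $(\alpha,1,\alpha)$ and $(1,\alpha,\alpha)$ for every $\alpha$;
- $(a,a^{-1},1)$ for every letter $a$;
- $(\alpha,a,\alpha a)$ whenever $a$ is a letter and $\alpha a\in\Sigma$;
- $(\alpha,1,1)$ for every relator $\alpha$.

Any assignment of group elements with $g_\alpha g_\beta=g_\gamma$ for each triple $(\alpha,\beta,\gamma)$ defines a homomorphism on $G*\langle t\rangle$ that sends the word $\alpha$ to $g_\alpha$.

The variables are $Q_1,Q_2$ and $Y^\alpha_{kl}$, for $\alpha\in\Sigma$ and $1\le k<l\le3$. Put $Q_3=I-Q_1-Q_2$. The forms are:

1. $Q_1,Q_2,Q_3$;
2. $Q_k+Q_l\pm Y$, for both $Y=Y^\alpha_{kl}$ and $Y=\frac35Y^\alpha_{kl}+\frac45(Q_k-Q_l)$;
3. $I+Y_{12}^\alpha+Y_{23}^\beta+Y_{13}^\gamma$, for each triple;
4. $Y_{13}^\kappa+Y_{13}^1$.

We show that this system is solvable if and only if $w\ne1$ in $G$.

*Step 3: if $w\ne1$, the system is solvable.* Take the permutation matrices described above, and assign to $t$ a diagonal matrix of signs. Let $g_\alpha$ be the resulting value of the word $\alpha$. Then $g_\kappa$ is a diagonal sign matrix. For random signs, each of its diagonal entries outside the fixed points of $w$ is unbiased. So some choice gives $\operatorname{rank}(g_\kappa+I)\le m/2+o(m)$.

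Let $n=3m$, and let the $Q_k$ be the three block projectors. Let $Y_{kl}^\alpha$ have $g_\alpha$ in block $(k,l)$, $g_\alpha^{-1}$ in block $(l,k)$, and zeros elsewhere.

Each $Y$ in item 2 is a traceless involution on the range of $Q_k+Q_l$. So the forms in items 1 and 2 have rank $m$. In item 3, every block row is a left multiple of the first, up to rank $o(m)$. The form in item 4 has rank $2\operatorname{rank}(g_\kappa+I)\le m+o(m)$.

*Step 4: if the system is solvable, then $w\ne1$.* Write $\approx$ for equality up to rank $o(n)$. This relation respects sums and products.

We first note that if $R_1+R_2+R_3=I$ and each $R_k$ has rank at most $n/3+o(n)$, then

$$R_kR_l\approx\delta_{kl}R_k. \tag{11}$$

To see this, take rank factorizations $R_k=B_kC_k$. Place the $B_k$ side by side to form $B$, and stack the $C_k$ to form $C$. Since $BC=I$, the matrix $CB$ is idempotent of rank $n$ and has order $n+o(n)$. Hence $CB\approx I$, which gives (11).

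Apply (11) to $Q_1,Q_2,Q_3$. Apply it also to the two matrices $\frac12(Q_k+Q_l\pm Y)$ together with the remaining $Q$. For each $Y$ in item 2 this gives

$$Y^2\approx Q_k+Q_l,\qquad Y\approx(Q_k+Q_l)Y(Q_k+Q_l).$$

Comparing the squares of the two choices of $Y$ shows that $Y_{kl}^\alpha$ anticommutes with $Q_k-Q_l$, up to $\approx$. Thus $Y_{kl}^\alpha\approx u_{kl}^\alpha+\bar u_{kl}^\alpha$, where

$$u_{kl}^\alpha=Q_kY^\alpha_{kl}Q_l,\qquad\bar u_{kl}^\alpha=Q_lY_{kl}^\alpha Q_k,\qquad u_{kl}^\alpha\bar u_{kl}^\alpha\approx Q_k,\qquad\bar u_{kl}^\alpha u_{kl}^\alpha\approx Q_l .$$

Let $Z$ be a form from item 3. Then $Q_1ZQ_1\approx Q_1$, and $Q_1$ has rank $n/3+o(n)$. So the range of $ZQ_1$ has codimension $o(n)$ in the range of $Z$. Since $(I-ZQ_1)ZQ_1\approx0$, it follows that $Z\approx ZQ_1Z$. Block $(2,3)$ of this relation reads $u_{23}^\beta\approx\bar u_{12}^\alpha u_{13}^\gamma$, or

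$$u_{12}^\alpha u_{23}^\beta\approx u_{13}^\gamma .$$

Using this also for the triples $(\alpha,1,\alpha)$, $(1,\beta,\beta)$ and $(1,1,1)$, we obtain $u_{13}^\alpha\bar u_{13}^1u_{13}^\beta\approx u_{13}^\gamma$. Therefore the elements $g_\alpha=u_{13}^\alpha\bar u_{13}^1$ satisfy $g_\alpha g_\beta\approx g_\gamma$ for every triple. Modulo $\approx$, they are invertible with identity $Q_1$.

If $w=1$ in $G$, then $\kappa=1$, and so $g_\kappa\approx Q_1$. This forces $Y_{13}^\kappa\approx Y_{13}^1$. The form in item 4 then has rank $2n/3+o(n)$, a contradiction.

An algorithm for achievability would therefore solve the word problem in $G$. □

## 5. EXAMPLES

Consider the common/innovation model with independent supports. Let $z_c$ be active with probability $p_c>0$, and each innovation with probability $p\in(0,1)$. For $|T|=t$ and $j\notin T$, equation (2) gives

$$b_t:=d(T)=tp+p_c(1-p^t),\qquad g_t:=d(j\mid T)=p+(1-p)p_c\,p^t .$$

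Average Theorem 3.1 over permutations of the sensors. Equal rates $c_j=c$ and $h_j=h$ are achievable exactly when $(Jc,h)$ dominates a convex combination of the points

$$\big(b_t,\ (1-t/J)g_t\big),\qquad t=0,\dots,J .$$

The centralized optimum for $c+h$ is $b_J/J$. Since $b_{k+1}-b_k=g_k$, point $t$ exceeds it by

$$\frac1J\sum_{k=t}^{J-1}(g_t-g_k)\le p_c\,p^t .$$

Thus a total traffic of $p_c+tp$, independent of $J$, brings every sensor within $p_cp^t$ of the centralized rate. The excess is positive for $t\le J-2$. Meeting that rate exactly therefore requires total traffic at least $b_{J-1}$, which is linear in $J$.

The table evaluates these asymptotic rates at the sparsity levels of the experiment in [3], namely $p_c=10/512$ and $p=30/512$. Entries are measurements per 512 coordinates.

| Sensors in the showdown | Total board | Held by each other sensor |
|---|---|---|
| 0 | 0 | 39.41 |
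| 1 | 39.41 | 30.55 |
| 2 | 69.97 | 30.03 |
| 3 | 100.00 | 30.002 |

The choice of matrices matters. Suppose that every sensor posts $cN$ dense Gaussian measurements, with $c<p$. With high probability, each innovation can then account for any value of its sensor's posts. Hence $D_j\ge(g_0-c)N-o(N)$, and exact recovery needs $c+h\ge g_0$, as it does without cooperation. Equal dense sharing needs total traffic at least $Jp$ before it saves anything.

Dependence between supports also matters. If the innovations have disjoint supports, (2) shows that a showdown of two sensors already attains the centralized total measurement rate.

## 6. DISCUSSION

For memoryless common/innovation ensembles, Theorem 3.1 reduces the choice of community and hold rates for exact recovery to a linear program over showdowns. Three questions remain open.

First, the counterexample in Theorem 4.1 uses dependent supports. We do not know whether showdowns remain optimal for nested components with independent supports, such as global, regional and local effects.

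Second, our converse concerns exact recovery with a known state law. It does not determine the best tradeoff at a positive distortion, where the averaging guarantee of [3] applies. It also does not determine the region for adversarial supports or for measurements chosen over several rounds.

Finally, Algorithm 1 runs in time polynomial in $N$, but its constants can grow very quickly with $J$ and $1/\epsilon$. A showdown is a sequence of single-signal problems with side information. Spatially coupled decoders [8, 9] are therefore natural candidates for a practical implementation.
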